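# Optimal Rates for the Functional Volatility Process under Leverage and Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine minimax rates for the covariance surface of intra-day log-variance curves. Continuous prices are observed without noise, at spacing $\Delta$, on $n$ i.i.d. days. We assume moment and Hölder conditions on drift and volatility, and smoothness of order $\gamma\in(0,2]$ for the mean and covariance. In the smooth leverage model of Müller, Sen and Stadtmüller (2011), with $\gamma=2$ and a predictability condition on the drift, the optimal uniform rate for both mean and covariance is $n^{-1/2}+\{\Delta\log(1/\Delta)/n\}^{2/5}+\Delta^2$. Their bound for the covariance is at best $n^{-1/4}+\Delta^{1/2}$. When volatility depends on past shocks in a general way, the optimal uniform rate for the covariance acquires the additional term $\min\{\eta,\Delta^{\gamma/(2\gamma+1)}\}$, where $\eta$ bounds an index of feedback. This term reflects a lack of identification and persists for any number of days. One estimator, tuned to the smoothness and moment bounds, is optimal for all $\eta$. For $L^2$ loss and $1\le\gamma\le2$, the additional term is $\min\{\eta,\Delta^{1/2}\}$.

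Keywords: Covariance Surface; Functional Principal Component; High Frequency Data; Leverage; Minimax Rate; Volatility Feedback.

Journal of Economic Literature Classification Codes: C14, C58.

## 1. Introduction

Intra-day volatility follows a recurring pattern with random daily departures (Andersen and Bollerslev, 1997). Müller, Sen and Stadtmüller (2011), hereafter MSS, proposed to treat the daily curves of log spot variance as functional data. Their principal component and regression methods rest on their Theorem 2, which bounds the uniform errors of estimates of the mean function and covariance surface. With $n$ days and returns at spacing $\Delta$, the best orders permitted by their bandwidth conditions are $n^{-1/3}+\sqrt\Delta$ for the mean and $n^{-1/4}+\sqrt\Delta$ for the covariance.

Sharper results are available when measurement errors are independent of the curves (Li and Hsing, 2010; Cai and Yuan, 2011; Zhang and Wang, 2016). The closest work is Berger and Holzmann (2024). They showed that the minimax uniform rate for a $\gamma$-smooth covariance on a common grid is of order

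$$r_\gamma=n^{-1/2}+\Big(\frac{\Delta\log(1/\Delta)}{n}\Big)^{\gamma/(2\gamma+1)}+\Delta^\gamma, \tag{1}$$

and Holzmann and Wilk (2026) extended this to eigenfunctions. For high-frequency prices, Andersen et al. (2024) and Guo, Jiang and Liu (2026) prove limit theorems for mean curves of volatility and correlation over dependent days. Covariance operators enter there as nuisance quantities to be estimated consistently. Kokoszka et al. (2023) obtain the rate $n^{-1/2}+\sqrt\Delta$ for cumulative volatility when the intra-day shape is fixed. We know of no earlier minimax result for the covariance of volatility curves.

The theory for independent errors does not settle this problem, because the shocks that produce the measurement error may also drive volatility (cf. Meddahi, 2002). Their covariance with later volatility is a bias, which averaging over days leaves unchanged.

We determine how much of this bias is unavoidable, for i.i.d. days, noise-free continuous prices and $0<\gamma\le2$, under the moment and smoothness conditions (A1)–(A3) in the Appendix. In the smooth leverage model of MSS, with a sufficiently predictable drift, the minimax rate is $r_2$, so that their $\sqrt\Delta$ is replaced by $\Delta^2$. For general dependence with feedback index at most $\eta$, the minimax uniform rate for the covariance is

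$$r_\gamma+\min\{\eta,\rho_\gamma\},\qquad \rho_\gamma=\Delta^{\gamma/(2\gamma+1)}. \tag{2}$$

For $\gamma=2$ and unrestricted feedback, no estimator can therefore do better than $\Delta^{2/5}$. Our assumptions and those of MSS are not nested, and are compared in Appendix A.1.

Section 2 describes the model and the feedback index. Section 3 presents the estimators and their rates, including rates for principal components. Section 4 discusses limitations. Assumptions and proofs are collected in the Appendix.

## 2. The Functional Volatility Process with Feedback

### 2.1 A diffusion model for repeated days

The price on a generic day follows

$$d\log X(t)=b(t)\,dt+\sigma(t)\,dW(t),\qquad 0\le t\le1. \tag{3}$$

Here $W$ is a Wiener process, and all other randomness is collected in an element $\Xi$ independent of $W$. The processes $b$ and $\sigma>0$ are continuous and adapted to the completed filtration $\mathcal F_t$ generated by $\Xi$ and $W(u)$, $u\le t$. Following MSS, the functional volatility process is $V=\log\sigma^2$, with

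$$\mu_V(t)=EV(t),\qquad G_V(s,t)=\operatorname{cov}(V(s),V(t)).$$

Let $m=1/\Delta$ be an integer, and call $I_j=((j-1)\Delta,j\Delta]$ a cell. Put

$$Z_j=\Delta^{-1/2}\int_{I_j}d\log X,\qquad \xi_j=\Delta^{-1/2}\int_{I_j}dW.$$

The data are $n$ independent copies of $(Z_1,\dots,Z_m)$. We write $\|F\|_p=(E|F|^p)^{1/p}$ for random variables, and $\|\cdot\|_\infty$ and $\|\cdot\|_{L^2}$ for norms of functions.

### 2.2 Measuring feedback

A block is a union of consecutive cells. Given $\gamma\in(0,2]$, fix

$$q=\max\{8,\lceil4/\gamma\rceil\},\qquad k_0=2q+2.$$

For a block $J$, let $E_J$ denote conditional expectation given $\Xi$ and the increments of $W$ outside $J$. For a function $F$ of $(\Xi,W)$, let $F^*$ be its value after the signs of all increments of $W$ in $J$ are reversed. This reflection preserves the law of $(\Xi,W)$. Define

$$F^{o}=\tfrac12(F-F^*),\qquad F^{e}=\tfrac12(F+F^*)-E_JF.$$

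For square integrable $F$, the decomposition $F=E_JF+F^o+F^e$ is orthogonal. The odd part $F^o$ is the response to the direction of the shocks in $J$, as in the leverage effect. The even part $F^e$ is the response to their magnitude, as in ARCH models. The *feedback index* of a model $P$ is

$$\eta_\Delta(P)=\max_J\Big\{\sup_{t\in[0,1]}\big(\|V(t)^o\|_2^2+\|V(t)^e\|_2\big)+\sqrt\Delta\,\sup_{t\in J}\|b(t)^o\|_4\Big\}, \tag{4}$$

where $J$ ranges over blocks of $k_0$ cells. The index resembles the dependence measures of Wu (2005), but the odd part of $V$ enters only through its square.

Let $\mathcal P(\gamma,\eta)$ be the class of models that satisfy (A1)–(A3) and $\eta_\Delta(P)\le\eta$. The choice $\eta=\infty$ leaves feedback unrestricted.

### 2.3 Examples

If $b$ and $\sigma$ are functions of $\Xi$ alone, the index is zero. Next let

$$V(t)=H(t)+\int_0^tg(t,u)\,dW(u),$$

where $H$ is a function of $\Xi$, $g$ is deterministic, and $|g(t,u)|\le C(t-u)^{(\gamma-1)/2}$ with $\gamma\le1$. Then $V(t)^e=0$ and $\|V(t)^o\|_2^2=O(\Delta^\gamma)$. Under (A1) the drift term in (4) is $O(\Delta^{(1+\gamma)/2})$, so the index is $O(\Delta^\gamma)$. This covers Ornstein–Uhlenbeck and rough Gaussian log-volatility with leverage.

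In contrast, if afternoon log-volatility is proportional to $\sqrt\Delta\sum_{j\le m/2}(\xi_j^2-1)$, the index is of order $\sqrt\Delta$. This is the scaling of the GARCH approximations of Nelson (1990).

## 3. Inferring the Mean and Covariance

### 3.1 Estimation procedures

For a block $J$ of $k$ cells with average return $\bar Z_J$, define

$$Y_J=\log\max\Big\{\sum_{I_j\subset J}(Z_j-\bar Z_J)^2,\ \Delta^2\Big\}-E\log\chi^2_{k-1}. \tag{5}$$

Centered block variances with chi-square corrections were used by Mykland and Zhang (2009). Here the centering removes the level of the drift. It also makes the leading error independent of the total Wiener increment over $J$, through which smooth leverage mainly acts.

Choose integers $k\ge k_0$ and $M\ge1$ with $h=2Mk\Delta\le1/2$. Split $(0,h\lfloor1/h\rfloor]$ into windows of length $h$, and each window into $2M$ blocks of $k$ cells, labeled alternately 1 and 2. In each window, average the $Y_J$ with label $a$ and attach the result to the average midpoint of these blocks. Interpolate linearly, and extend the first and last segments to the ends of $[0,1]$. This gives curves $\hat V_i^a$, $a=1,2$, for each day $i$.

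Let $\hat\mu_{k,M}$ be the sample mean of the $\hat V_i^1$. Let $\hat G_{k,M}(s,t)$ be the sample covariance of $\hat V_i^1(s)$ and $\hat V_i^2(t)$, with divisor $n-1$, symmetrized in $(s,t)$. The two labels serve the same purpose as the omission of the diagonal in MSS.

With $h_*=(\Delta\log m/n)^{1/(2\gamma+1)}$, we use a fine and a coarse choice:

$$(k,M)=(k_0,\lceil h_*/\Delta\rceil),\qquad (k,M)=(\lfloor\rho_\gamma^{-2}\rfloor,1).$$

Denote the resulting surfaces by $\hat G_{\rm f}$ and $\hat G_{\rm c}$, and the fine mean estimate by $\hat\mu_V$. The final covariance estimate is the pointwise median

$$\hat G_V=\operatorname{median}\{\hat G_{\rm c}-C_0\rho_\gamma,\ \hat G_{\rm f},\ \hat G_{\rm c}+C_0\rho_\gamma\}. \tag{6}$$

The constant $C_0$, specified at (20), depends only on $\gamma$ and the bounds in (A1)–(A3). No step uses $\eta$.

### 3.2 Asymptotics

The results hold for all $n\ge2$ and $m\ge m_0$. The positive constants $c,C,m_0$ depend only on $\gamma$ and the quantities fixed in the assumptions, and not on $n$, $\Delta$ or $\eta$. Infima are over all estimators.

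We begin with the smooth leverage model of MSS. Let $\mathcal M$ be the class of models that satisfy (A1)–(A3) with $\gamma=2$, the leverage specification (A4), and the drift condition (A5).

**Theorem 1.** With $r_2$ as in (1),

$$c\,r_2\le\inf_{\tilde G}\sup_{\mathcal M}E\|\tilde G-G_V\|_\infty\le\sup_{\mathcal M}E\|\hat G_V-G_V\|_\infty\le C\,r_2.$$

The same inequalities hold for the mean function and $\hat\mu_V$. Without (A5), the upper bounds hold with $r_2+\Delta^{3/2}$ in place of $r_2$.

Leverage of this type thus has no cost in rate, and the rate $n^{-1/2}$ is reached with order $n^{1/4}\log n$ returns per day. The next result drops (A4) and (A5), and allows rough trajectories.

**Theorem 2.** For $0<\gamma\le2$ and $0\le\eta\le\infty$, put $r=r_\gamma+\min\{\eta,\rho_\gamma\}$. Then

$$c\,r\le\inf_{\tilde G}\sup_{\mathcal P(\gamma,\eta)}E\|\tilde G-G_V\|_\infty\le\sup_{\mathcal P(\gamma,\eta)}E\|\hat G_V-G_V\|_\infty\le C\,r.$$

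The class contains two models that give $(Z_1,\dots,Z_m)$ the same law and whose covariances are at uniform distance at least $c\min\{\eta,\rho_\gamma\}$. Moreover,

$$\sup_{\mathcal P(\gamma,\eta)}E\|\hat\mu_V-\mu_V\|_\infty\le C\big(r_\gamma+\min\{\eta,\Delta^{\gamma/2}\}\big).$$

In particular, the rate $r_\gamma$ holds for the Gaussian leverage models of Section 2.3 that satisfy (A1)–(A3). For $\gamma=2$ and $\eta=\infty$, the rate $n^{-1/2}$ for the covariance requires order $n^{5/4}$ returns per day. Feedback does less harm under integrated loss.

**Theorem 3.** For $1\le\gamma\le2$ and $0\le\eta\le\infty$, put $\bar r=n^{-1/2}+\Delta^\gamma+\min\{\eta,\sqrt\Delta\}$. Then

$$c\,\bar r\le\inf_{\tilde G}\sup_{\mathcal P(\gamma,\eta)}E\|\tilde G-G_V\|_{L^2}\le\sup_{\mathcal P(\gamma,\eta)}E\|\hat G_{k_0,1}-G_V\|_{L^2}\le C\,\bar r.$$

Finally, let $(\lambda_j,\phi_j)$ and $(\hat\lambda_j,\hat\phi_j)$ be the positive eigenvalues, in decreasing order, and the orthonormal eigenfunctions of $G_V$ and $\hat G_{k_0,1}$. Finite lists are completed by zeros.

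**Theorem 4.** In the setting of Theorem 3, $E\sup_j|\hat\lambda_j-\lambda_j|\le C\bar r$ on $\mathcal P(\gamma,\eta)$. If $\lambda_j>0$ is simple and at distance $d_j$ from the rest of the spectrum, then

$$E\min_\pm\|\hat\phi_j\pm\phi_j\|_{L^2}\le C\bar r/d_j.$$

Every estimator of $\lambda_1$ or $\phi_1$ has maximal risk at least $c\min\{\eta,\sqrt\Delta\}$ under these losses, even among models with $\lambda_1-\lambda_2\ge1/32$.

## 4. Discussion and Concluding Remarks

The lower bound in Theorem 2 has a simple interpretation. A period of large returns may result from higher volatility or from larger shocks, and discrete data separate the two only imperfectly. If later volatility responds to the unresolved part, the sign of that response can be reversed without changing the law of the data. The covariance surface changes nonetheless. The exponent $\gamma/(2\gamma+1)$ is the one known from optimal recovery under a deterministic $L^2$ perturbation (Donoho, 1994).

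We have kept the i.i.d. days of MSS and have excluded jumps and microstructure noise. The smoothness $\gamma\le2$ is taken as known. The constants, including $k_0$, were chosen for the proofs, and finite sample behavior has not been studied. We do not claim optimality of the mean bound in Theorem 2, and the $L^2$ rate for $\gamma<1$ is not determined here.

## Appendix

### A.1 Assumptions

Fix $\gamma\in(0,2]$ and finite constants $L_p\ge2$ for $p\ge2$, and put $L=L_2$. Let $\Sigma(\gamma,L)$ consist of the functions with $|g(t)-g(s)|\le L|t-s|^\gamma$ if $\gamma\le1$, and with $|g'(t)-g'(s)|\le L|t-s|^{\gamma-1}$ if $\gamma>1$. The conditions below refer to all $s,t\in[0,1]$ and $p\ge2$.

**(A1)** $\|\sigma(t)-\sigma(s)\|_p+\|b(t)-b(s)\|_p\le L_p|t-s|^{\gamma/2}$.

**(A2)** $\|1/\sigma(t)\|_p+\|V(t)\|_p\le L_p$.

**(A3)** $\mu_V$ and $G_V(\cdot,t)$ belong to $\Sigma(\gamma,L)$.

Two further conditions are used only for Theorem 1. Fix a nonzero $\kappa\in C^2(\mathbb R)$ supported in $[0,\delta]$. Extend $W$ to negative times, and include the extension in $\Xi$.

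**(A4)** $V(t)=f(\Psi(t))+H(t)$ with $\Psi(t)=\int_{t-\delta}^t\kappa(t-u)\,dW(u)$. Here $H$ is a function of $\Xi$ independent of $W$, $f\in C^1(\mathbb R)$, and $\|f(\Psi(t))\|_2+\|f'(\Psi(t))\|_2\le L$.

**(A5)** $\|b(t)-b(s)-E\{b(t)-b(s)\mid\mathcal F_s\}\|_4\le L(t-s)^{3/2}$ for $s<t$.

Condition (A4) is the specification (M5) of MSS, with moment bounds on $f$ and $f'$. Condition (A5) holds if $b$ is a function of $\Xi$, or, for suitable $L$, if $b$ has an adapted derivative that is $1/2$-Hölder in $\|\cdot\|_4$. A model satisfying (M1)–(M5) of MSS satisfies (A1)–(A4) with suitable constants, provided $\sigma$ is bounded away from zero and $\mu_V$, $G_V$ are twice continuously differentiable. Their truncation assumption (M6) is not needed.

It matters that (A1) replaces their almost sure Lipschitz bound (M1) by moment bounds. Under (M5), $\sigma'=\sigma\{f'(\Psi)\Psi'+H'\}/2$. Since $\int\kappa\kappa'=0$, the nondegenerate normal variable $\Psi'(t)$ is independent of $(\Psi(t),H)$. Hence (M1) forces $f$ to be constant. In contrast, (A1)–(A5) allow any $f$ with bounded continuous derivative, for suitable constants.

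### A.2 Auxiliary results and proofs

Constants may depend on the order of the norm being bounded. The average of a function $g$ over $J$ is $\bar g_J$, and its average over $I_j$ is $\bar g_j$.

Consider a block $J=(s,s+\ell]$ with $\ell=k\Delta$ and $k\ge k_0$. Vectors in $\mathbb R^k$ are indexed by its cells, and $\Pi$ subtracts the mean of the coordinates. Put

$$\nu=|\Pi\xi|^2\sim\chi^2_{k-1},\qquad U_J=\log\nu-E\log\nu.$$

We have $E\nu^y=2^y\Gamma(\frac{k-1}2+y)/\Gamma(\frac{k-1}2)$, and $(\log\Gamma)''(z)\le2/z$ for $z\ge1$. Hence, uniformly in $k\ge k_0$,

$$\|k/\nu\|_p\le C\ \text{ for fixed } p<q+\tfrac12,\qquad \log Ee^{yU_J}\le Cy^2/k\ \text{ for }|y|\le k/4. \tag{7}$$

In particular, $\|U_J\|_p\le Ck^{-1/2}$ for every $p$.

For adapted, mean-square continuous processes $D,B$ on $J$, define the linear expressions

$$x_j=\Delta^{-1/2}\int_{I_j}\{D\,dW+2B\,du\},\qquad \Lambda[D,B]=\frac{\langle\Pi\xi,x\rangle}{\nu}-\bar D_J. \tag{8}$$

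We write $\Lambda_J$ for $\Lambda[D,B]$ when

$$D(u)=V(u)-V(s),\qquad B(u)=\{b(u)-b(s)\}/\sigma(s). \tag{9}$$

**Lemma 1.** Assume (A1), (A2) and $\ell\le\Delta^{1/5}$, and put $\epsilon=\ell^{\gamma/2}$. Then

$$Y_J=\bar V_J+U_J+\Lambda_J+R_J,\qquad \|\Lambda_J\|_q\le C\epsilon k^{-1/2},\qquad \|R_J\|_q\le C\epsilon^2.$$

*Proof:* Apply $y/(1+y)\le\log(1+y)\le y$ with $y=\sigma(u)/\sigma(s)-1$. By (A1), (A2) and Hölder's inequality, for every $p$,

$$\|V(u)-V(s)\|_p\le C|u-s|^{\gamma/2},\qquad \Big\|\frac{\sigma(u)}{\sigma(s)}-1-\frac{D(u)}2\Big\|_p\le C|u-s|^\gamma. \tag{10}$$

These bounds hold for all $s,u\in[0,1]$. The Burkholder–Davis–Gundy inequality now gives

$$Z_j=\sqrt\Delta\,b(s)+\sigma(s)(\xi_j+v_j),\qquad v_j=x_j/2+z_j,$$

with $\|x_j\|_p\le C\epsilon$ and $\|z_j\|_p\le C\epsilon^2$ for every $p$.

To bound $\Lambda_J$, let $\bar\xi$ be the mean of the coordinates of $\xi$ and write

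$$\nu\Lambda_J=\sum_j(\xi_jx_j-\bar D_j)-\bar\xi\sum_jx_j+(k-\nu)\bar D_J.$$

Each term has $p$-norm at most $C\epsilon\sqrt k$. For the last two this follows from Hölder's inequality. In the first, the part involving $B$ has norm at most $Ck\sqrt\Delta\,\epsilon\le C\epsilon\sqrt k$. The rest is a sum of martingale differences, by the conditional Itô isometry, and Burkholder's inequality applies. The bound on $\Lambda_J$ follows from (7).

For the remainder, put $\tau=|v|/\sqrt\nu$ and $q'=2q+1/2$. By (7),

$$\|\tau\|_{q'}+\big\||x|/\sqrt\nu\big\|_{q'}\le C\epsilon,\qquad \big\||z|/\sqrt\nu\big\|_{q'}\le C\epsilon^2.$$

Let $\mathcal E=\{\tau\le1/2,\ \sigma(s)^2\nu\ge4\Delta^2\}$. Markov's inequality and $\Delta\le\epsilon$ yield $P(\mathcal E^c)\le C\epsilon^{q'}$.

On $\mathcal E$ the truncation in (5) is inactive, and a Taylor expansion gives

$$Y_J=V(s)+U_J+2\langle\Pi\xi,v\rangle/\nu+O(\tau^2).$$

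Thus $|R_J|\le2|z|/\sqrt\nu+C\tau^2$ on $\mathcal E$, and this has $q$-norm at most $C\epsilon^2$.

On the whole space, the truncation ensures that

$$|R_J|\le2\tau+|x|/\sqrt\nu+\big\{2\log m+|V(s)|+|\log\nu|\big\}.$$

The expression in braces has $p$-norm at most $C\log m$. Hence, for $p>q$,

$$\|R_J1_{\mathcal E^c}\|_q\le C\epsilon^{1+q'/(2q)}+C\epsilon^{q'(1/q-1/p)}\log m.$$

For large $p$ both exponents exceed 2. Since $\epsilon\le\Delta^{\gamma/10}$, the right side is at most $C\epsilon^2$. ∎

For disjoint blocks of equal length, define the biases

$$e_J=E(Y_J-\bar V_J),\qquad e_{JJ'}=\operatorname{cov}(Y_J,Y_{J'})-\operatorname{cov}(\bar V_J,\bar V_{J'}).$$

**Lemma 2.** For $k=k_0$ and models in $\mathcal P(\gamma,\eta)$, $\ |e_J|+|e_{JJ'}|\le C(\Delta^\gamma+\eta)$.

*Proof:* Let $J$ precede $J'$. Then $U_{J'}$ is independent of $Y_J$, and $E_{J'}Y_J=Y_J$. Lemma 1 gives $\|Y_J\|_4\le C$, $e_J=E\Lambda_J+O(\Delta^\gamma)$ and

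$$e_{JJ'}=\operatorname{cov}(U_J,\bar V_{J'})+\operatorname{cov}(\Lambda_J,\bar V_{J'})+\operatorname{cov}(Y_J,E_{J'}\Lambda_{J'})+O(\Delta^\gamma). \tag{11}$$

We record three properties of (8) for general $D,B$. First, $|\Lambda[D,B]|\le|x|\nu^{-1/2}+|\bar D_J|$, so that

$$\|\Lambda[D,B]\|_{4/3}\le C\sup_{u\in J}\big(\|D(u)\|_2+\sqrt\Delta\,\|B(u)\|_2\big). \tag{12}$$

Second, let $\mathcal G_J$ be generated by $\Xi$, the increments of $W$ outside $J$, and $\bar\xi$. Then

$$E(\Lambda[D,B]\mid\mathcal G_J)=0\quad\text{if $D$ and $B$ are $\mathcal F_s$-measurable.} \tag{13}$$

Indeed, in this case

$$E(x_j\mid\mathcal G_J,\xi)=\bar D_j\{\bar\xi+(\Pi\xi)_j\}+2\sqrt\Delta\,\bar B_j.$$

The vector $\Pi\xi$ is independent of $\mathcal G_J$. By symmetry, $E\{(\Pi\xi)_j/\nu\}=0$ and $E\{(\Pi\xi)_j^2/\nu\}=1/k$, which proves (13).

Third, suppose that $D^*=-D$ and $B^*=B$. Approximating the integrals by Riemann sums shows that $x^*=x$. Since $\xi^*=-\xi$, the variable $\Lambda[D,B]$ changes sign under reflection, so $E_J\Lambda[D,B]=0$.

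Now take $D,B$ from (9), and put $D^0(u)=E(D(u)\mid\mathcal F_s)=E_JD(u)$ for $u\in J$. With $B^o=b^o/\sigma(s)$,

$$\Lambda_J=\Lambda[D^0,0]+\Lambda[V^o,B-B^o]+\Lambda[V^e,B^o],$$

and all integrands are adapted. The operator $E_J$ annihilates the first two terms. By (12), (A2) and (4),

$$\|E_J\Lambda_J\|_{4/3}\le C\eta.$$

This bounds $e_J$ and the third covariance in (11).

Since $U_J^*=U_J$ and $E_JU_J=0$, we have $|\operatorname{cov}(U_J,V(t))|=|E\{U_JV(t)^e\}|\le C\eta$. Finally,

$$|\operatorname{cov}(\Lambda_J,V(t))|\le|\operatorname{cov}(E_J\Lambda_J,V(t))|+\|\Lambda_J\|_2\|V(t)-E_JV(t)\|_2\le C\eta+C\Delta^{\gamma/2}(\sqrt\eta+\eta),$$

which is at most $C(\Delta^\gamma+\eta)$. Averaging over $t\in J'$ completes the proof. ∎

**Lemma 3.** For $k=k_0$ and models in $\mathcal M$, $\ |e_J|+|e_{JJ'}|\le C\Delta^2$. Without (A5), the bound is $C\Delta^{3/2}$.

*Proof:* Let $B^0(u)=E(B(u)\mid\mathcal F_s)$ and $\Lambda_J^0=\Lambda[D^0,B^0]$. As in Lemma 1, $\|\Lambda_J^0\|_2\le C\Delta$. We use the Gaussian Poincaré inequality, $\operatorname{var}g(N)\le\operatorname{var}(N)\,Eg'(N)^2$ for normal $N$, conditionally.

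Since $|\kappa(y)|\le Cy^2$, the conditional variance of $\Psi(u)$ given $\mathcal F_s$ is at most $C\Delta^5$ for $u\in J$. Hence $\|D(u)-D^0(u)\|_2\le C\Delta^{5/2}$. By (A5) and (A2), $\|B(u)-B^0(u)\|_2\le C\Delta^{3/2}$. Therefore (12) gives

$$\|\Lambda_J-\Lambda_J^0\|_{4/3}\le C\Delta^2. \tag{14}$$

Without (A5), we still have $\|B(u)-B^0(u)\|_2\le C\Delta$, and (14) holds with $\Delta^{3/2}$. Together with (13), this bounds $e_J$ and the third covariance in (11). It also allows us to replace $\Lambda_J$ by $\Lambda_J^0$ in the second.

For $t\ge s+\ell$, write $\Psi(t)=\Psi_0+\Psi_1$, where

$$\Psi_1=\int_J\{\kappa(t-u)-\bar\kappa\}\,dW(u)$$

and $\bar\kappa$ is the average of $\kappa(t-\cdot)$ over $J$. Then $\Psi_0$ is $\mathcal G_J$-measurable, $(U_J,\Psi_1)$ is independent of $\mathcal G_J$, and $\operatorname{var}\Psi_1\le C\Delta^3$. By (13) and the Poincaré inequality,

$$|\operatorname{cov}(\Lambda_J^0,V(t))|\le\|\Lambda_J^0\|_2\,\|V(t)-E(V(t)\mid\mathcal G_J)\|_2\le C\Delta^{5/2}.$$

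It remains to bound

$$\operatorname{cov}(U_J,V(t))=\operatorname{cov}\{E(U_J\mid\Psi_1),f(\Psi(t))\},$$

which vanishes if $\Psi_1=0$. The conditional expectation is a centered even function of $\Psi_1$, so its Hermite expansion starts at degree two. By Mehler's formula, normalized Hermite polynomials of degree $l\ge1$ in standard jointly normal variables with correlation $\varrho$ have covariance $\varrho^l$, and different degrees are uncorrelated. Here $\varrho^2=\operatorname{var}\Psi_1/\int\kappa^2$. The covariance is thus bounded in absolute value by $\varrho^2\|U_J\|_2\|f(\Psi(t))\|_2\le C\Delta^3$. ∎

**Lemma 4.** Assume (A1)–(A3), $k\ge k_0$, $k\Delta\le\Delta^{1/5}$ and $h\le1/2$. Then

$$\|E\hat G_{k,M}-G_V\|_\infty\le C\big(h^\gamma+\max|e_{JJ'}|\big), \tag{15}$$

$$E\|\hat G_{k,M}-E\hat G_{k,M}\|_\infty\le\frac C{\sqrt n}+C\sqrt{\frac\Delta h}\Big\{\sqrt{\frac{\log m}n}+\frac{\log^3m}{n^{3/4}}\Big\}. \tag{16}$$

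The same bounds hold for $\hat\mu_{k,M}$, with $e_J$ in place of $e_{JJ'}$.

*Proof:* Write $\hat V^a(t)=\sum_Jw_J^a(t)Y_J$, with the sum over blocks labeled $a$. The weights are equal within a window, satisfy $\sum_J|w_J^a(t)|\le6$, and vanish unless $J$ lies within $4h$ of $t$. The operator $K^ag=\sum_Jw_J^a\bar g_J$ reproduces affine functions. Hence $\|K^ag-g\|_\infty\le Ch^\gamma$ on $\Sigma(\gamma,L)$. Applying this in each variable gives

$$\operatorname{cov}(\hat V^1(s),\hat V^2(t))=G_V(s,t)+O(h^\gamma)+\sum_{J,J'}w_J^1(s)w_{J'}^2(t)e_{JJ'}, \tag{17}$$

which implies (15).

The sample covariance is the average, over permutations of the days, of a mean of $\lfloor n/2\rfloor$ i.i.d. terms

$$\tfrac12\{\hat V_{2i}^1(s)-\hat V_{2i-1}^1(s)\}\{\hat V_{2i}^2(t)-\hat V_{2i-1}^2(t)\}.$$

By convexity, it suffices to prove (16) for such a mean. Decompose $\hat V^a=K^aV+(\hat V^a-K^aV)$.

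The centered contribution of $K^1V$ and $K^2V$ is $(K^1\otimes K^2)Q$, where $Q$ is the corresponding centered mean formed from the true curves. By (A2), (10) and the Marcinkiewicz–Zygmund inequality, $\|Q(0,0)\|_p\le Cn^{-1/2}$ and

$$\|Q(s,t)-Q(s',t')\|_p\le Cn^{-1/2}(|s-s'|+|t-t'|)^{\gamma/2}.$$

Kolmogorov's continuity bound with $p>4/\gamma$ gives $E\|Q\|_\infty\le Cn^{-1/2}$. Similarly, $\|\sup_t|V(t)|\|_8\le C$.

Let $N_l^a$ be the average of $Y_J-\bar V_J$ over the blocks labeled $a$ in window $l$. By (7) and independence, the corresponding average $\bar U$ of the $U_J$ satisfies $E\exp(\sqrt{kM}\,|\bar U|)\le C$. Lemma 1 and $q\ge4/\gamma$ give

$$\big\|\max_J|\Lambda_J+R_J|\big\|_q\le C\ell^{\gamma/2-1/q}\le C\Delta^{\gamma/20}.$$

Thus, with $\omega=\sqrt{\Delta/h}+\Delta^{\gamma/20}\le2$,

$$\|N_l^a\|_8\le C\omega,\qquad \big\|\max_{a,l}|N_l^a|\big\|_8\le C\omega\log m.$$

The remaining contributions are bounded by a constant times the maximum of at most $3m^2$ centered means of products. One factor of each product is a difference of two copies of some $N_l^a$. The other is a difference of the same kind, or a difference of averages of $V$. Each product has 2-norm at most $C\omega$, and the maximum of the products has 4-norm at most $C\omega\log^2m$.

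Lemma 8 of Chernozhukov, Chetverikov and Kato (2015) states that, for independent vectors $T_i\in\mathbb R^d$ with $d\ge2$ and a universal $C$,

$$E\max_l\Big|\sum_i(T_{il}-ET_{il})\Big|\le C\Big\{\Big(\log d\,\max_l\sum_iET_{il}^2\Big)^{1/2}+\log d\,\big\|\max_{i,l}|T_{il}|\big\|_2\Big\}.$$

In our case the last norm is at most $Cn^{1/4}\omega\log^2m$. The remaining contributions therefore have expectation at most

$$C\omega\{(\log m/n)^{1/2}+n^{-3/4}\log^3m\}.$$

The part due to $\Delta^{\gamma/20}$ is $O(n^{-1/2})$, which proves (16). For the mean, repeat the argument with single factors in place of products. ∎

For the lower bounds, fix $\varphi\in C^\infty(\mathbb R)$ with $0\le\varphi\le1$ that vanishes outside $(0,1)$ and equals one on $[1/4,3/4]$. Let $c_0>0$ be a sufficiently small constant. In Lemmas 5 and 6, $C$ does not depend on $c_0$.

All models below have $b=0$ and $|V|\le1/2$, so (A2) holds. Conditions (A1) and (A3) follow from the elementary implication, valid for $0<h\le1$,

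$$\|u^{(j)}\|_\infty\le Cc_0h^{\gamma-j},\ j=0,1,2\quad\Longrightarrow\quad u\in\Sigma(\gamma,C'c_0)\cap\Sigma(\gamma/2,C'c_0). \tag{18}$$

The first lower bound adapts the types of alternatives used by Cai and Yuan (2011) and Berger and Holzmann (2024).

**Lemma 5.** Over $\mathcal P(\gamma,0)$, and over $\mathcal M$ when $\gamma=2$, the minimax uniform risks for $\mu_V$ and $G_V$ are at least $cr_\gamma$. The minimax $L^2$ risk for $G_V$ is at least $c(n^{-1/2}+\Delta^\gamma)$.

*Proof:* We use two testing bounds (Tsybakov, 2009, Theorems 2.2 and 2.5). If the targets of several models are pairwise at distance at least $d$, the minimax risk is at least $cd$ in either of two cases: there are two models, whose data laws have Kullback–Leibler divergence at most one; or there are a reference model and $N\ge2$ others, each with divergence at most $(\log N)/10$ from it.

Let $V=\zeta g$, where $\zeta$ is Bernoulli($\alpha$) and part of $\Xi$, and $g=1/4+u$ with $\|u\|_\infty\le1/8$. The feedback index is zero, (A4) holds with $f=0$, and

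$$\mu_V=\alpha g,\qquad G_V=\alpha(1-\alpha)\,g\otimes g.$$

For two such functions, $\|g\otimes g-\tilde g\otimes\tilde g\|\ge c\|g-\tilde g\|$ in both norms. For the uniform norm, evaluate on the diagonal. For $L^2$, use

$$\|g\otimes g-\tilde g\otimes\tilde g\|_{L^2}^2\ge\tfrac12\|g-\tilde g\|_{L^2}^2\|g+\tilde g\|_{L^2}^2.$$

First take $u=0$, and compare $\alpha=1/4$ with $\alpha=1/4+c_0n^{-1/2}$. The divergence is at most $Cc_0^2$, which gives the term $n^{-1/2}$ in both norms.

From now on let $\alpha=1/4$. Given $\zeta$, the $Z_j$ are independent centered normal variables with variances $\Delta^{-1}\int_{I_j}e^{\zeta g}$. These variances coincide for $u=0$ and

$$u(t)=\log\{1+c_0\Delta^\gamma\sin(2\pi t/\Delta)\},$$

which gives the term $\Delta^\gamma$ in both norms.

Finally, take $u_l(t)=c_0h_*^\gamma\varphi(t/h_*-l)$ for $0\le l<N=\lfloor1/h_*\rfloor$. Even if $\zeta$ is revealed on each day, the divergence from the model $u=0$ is at most

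$$Cn\sum_j\Big(\Delta^{-1}\int_{I_j}u_l\Big)^2\le Cn\Delta^{-1}\|u_l\|_{L^2}^2\le Cc_0^2\log m.$$

Since $\log N\ge(\log m)/6$ for large $m$, we obtain the term $h_*^\gamma$ in the uniform norm. ∎

**Lemma 6.** Let $h$ be a multiple of $\Delta$ with $\Delta^{1/(2\gamma+1)}\le h\le1/3$. Put

$$\varphi_1(t)=\varphi(t/h),\quad \varphi_2(t)=\varphi(2t-1),\quad A=c_0\sqrt{\Delta/h},\quad \theta=c_0\min\{1,\eta/A\}.$$

There are two models in $\mathcal P(\gamma,\eta)$ that give the returns the same law and have covariances

$$G_\pm=\tfrac1{16}+A^2\varphi_1\otimes\varphi_1+\tfrac{\theta^2}{12}\varphi_2\otimes\varphi_2\pm\theta A\beta\,(\varphi_1\otimes\varphi_2+\varphi_2\otimes\varphi_1), \tag{19}$$

where $1/8\le\beta\le1/4$.

*Proof:* Let $\Xi=(\zeta_0,\zeta,T)$ consist of two symmetric signs and a uniform variable on $(0,1)$, all independent. Define

$$\tilde Z_j=\Delta^{-1/2}\int_{I_j}e^{A\zeta\varphi_1/2}\,dW\quad(j\le h/\Delta),\qquad \varpi=P(\zeta=1\mid\tilde Z).$$

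Apply the distributional transform (see Rüschendorf, 2009) to the conditional law of $\zeta$:

$$S=\begin{cases}(1-\varpi)T-\frac12,&\zeta=-1,\\ 1-\varpi+\varpi T-\frac12,&\zeta=1.\end{cases}$$

Given $\tilde Z$, the variable $S$ is uniform on $(-1/2,1/2)$. It is therefore symmetric and independent of $\tilde Z$. It is also $\mathcal F_h$-measurable, and $\varphi_2$ vanishes on $[0,1/2]$, so the processes

$$V_\pm(t)=\zeta_0/4+A\zeta\varphi_1(t)\pm\theta S\varphi_2(t)$$

are adapted.

In both models the returns are the same function of four independent elements: $\zeta_0$, $\tilde Z$, $\pm S$, and the increments of $W$ after time $h$. As $S$ is symmetric, their laws coincide.

Direct calculation gives $E(\zeta S\mid\tilde Z)=\varpi(1-\varpi)$, so (19) holds with $\beta=E\{\varpi(1-\varpi)\}\le1/4$. The laws of $\tilde Z$ given $\zeta=1$ and given $\zeta=-1$ have divergence at most $CA^2h/\Delta=Cc_0^2$. By Pinsker's inequality, their total variation distance $d_{\rm TV}$ is at most $1/2$. Hence

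$$\beta\ge\tfrac12E\min\{\varpi,1-\varpi\}=\tfrac14(1-d_{\rm TV})\ge\tfrac18.$$

Since $A\le c_0h^\gamma$, $\theta\le c_0$ and $\mu_V=0$, (18) gives (A1) and (A3).

It remains to bound the feedback index. The normal likelihood ratio shows that

$$\log\frac{\varpi}{1-\varpi}=\text{const}+\sum_j\alpha_j\tilde Z_j^2,\qquad |\alpha_j|\le CA.$$

For fixed $(\zeta,T)$, $S$ is a Lipschitz function of this quantity, with constant at most one. Replace the increments of $W$ in a block $J$ of $k_0$ cells by independent copies. This changes at most $k_0$ of the $\tilde Z_j$, and so changes $S$ by at most $CA$ in 2-norm. Jensen's inequality gives $\|S-E_JS\|_2\le CA$. By orthogonality, $V_\pm(t)^o$ and $V_\pm(t)^e$ have 2-norms at most $C\theta A$. Since $\theta A\le1$, the index is at most $C\theta A\le Cc_0\eta\le\eta$. ∎

The theorems follow by combining these lemmas.

*Proof of Theorem 1.* We first derive bounds that hold for every $\gamma\in(0,2]$ under (A1)–(A3).

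For the coarse blocks, Lemma 1 gives $\|Y_J-\bar V_J\|_2\le C(k^{-1/2}+\ell^\gamma)\le C\rho_\gamma$, so $|e_{JJ'}|\le C\rho_\gamma$. Also $h^\gamma+\sqrt{\Delta/h}\le C\rho_\gamma$. By Lemma 4, there is a constant $C_0$ such that

$$\|E\hat G_{\rm c}-G_V\|_\infty\le C_0\rho_\gamma,\qquad E\|\hat G_{\rm c}-E\hat G_{\rm c}\|_\infty\le Cn^{-1/2}. \tag{20}$$

For the fine choice, $h_*\le h\le C(h_*+\Delta)$. Hence $h^\gamma\le Cr_\gamma$ and $\{\Delta\log m/(nh)\}^{1/2}\le h_*^\gamma$. The last term in (16) is $O(n^{-1/2})$. This is immediate if $n\ge\log^{12}m$, and otherwise follows from $\Delta/h\le\rho_\gamma^2\log^{12}m$. Thus

$$E\|\hat G_{\rm f}-G_V\|_\infty\le C(r_\gamma+\max|e_{JJ'}|),\qquad E\|\hat\mu_V-\mu_V\|_\infty\le C(r_\gamma+\max|e_J|), \tag{21}$$

where the blocks have $k_0$ cells.

At each point, (6) projects $\hat G_{\rm f}$ onto an interval of length $2C_0\rho_\gamma$. By (20), $G_V$ lies within $\|\hat G_{\rm c}-E\hat G_{\rm c}\|_\infty$ of this interval. Comparison with the projection of $G_V$ yields

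$$\|\hat G_V-G_V\|_\infty\le\min\{\|\hat G_{\rm f}-G_V\|_\infty,\,2C_0\rho_\gamma\}+\|\hat G_{\rm c}-E\hat G_{\rm c}\|_\infty. \tag{22}$$

The upper bounds follow from (20)–(22) and Lemma 3, and the lower bounds from Lemma 5. ∎

*Proof of Theorem 2.* By (20)–(22) and Lemma 2, the risk of $\hat G_V$ is at most

$$C\min\{r_\gamma+\eta,\rho_\gamma\}+Cn^{-1/2}\le Cr.$$

For the mean, use (21) and the bound $|e_J|\le C\min\{\Delta^\gamma+\eta,\Delta^{\gamma/2}\}$ from Lemmas 1 and 2.

In Lemma 6 take $h=\Delta\lceil\rho_\gamma^{-2}\rceil$. Then

$$\|G_+-G_-\|_\infty=2\theta A\beta\ge c\min\{\eta,\rho_\gamma\}.$$

The data have the same law in both models for every $n$, so any estimator has risk at least half this distance in one of them. Lemma 5 supplies the term $r_\gamma$. ∎

*Proof of Theorem 3.* Take $(k,M)=(k_0,1)$. Since $\sup_t\|\hat V^a(t)\|_4\le C$, the pointwise variance of $\hat G_{k_0,1}$ is at most $C/n$. Each weight $w_J^a$ is bounded and supported on an interval of length $O(\Delta)$, and for each label at most two weights are nonzero at any point. By (17),

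$$E\|\hat G_{k_0,1}-G_V\|_{L^2}\le C\Big\{n^{-1/2}+\Delta^\gamma+\Big(\Delta^2\sum_{J\ne J'}e_{JJ'}^2\Big)^{1/2}\Big\}.$$

Lemma 2 bounds the last term by $C(\Delta^\gamma+\eta)$.

Alternatively, (11) and Lemma 1 give $e_{JJ'}=\operatorname{cov}(U_J,\bar V_{J'})+O(\Delta^{\gamma/2})$ when $J$ precedes $J'$. The $U_J$ are i.i.d. and centered, so Bessel's inequality yields $\sum_J\operatorname{cov}(U_J,\bar V_{J'})^2\le C$ for each $J'$. The last term is therefore also at most $C(\Delta+\Delta^\gamma)^{1/2}\le C\sqrt\Delta$, because $\gamma\ge1$.

For the lower bound, take $h=\Delta\lceil m/4\rceil$ in Lemma 6. Then $\|G_+-G_-\|_{L^2}\ge c\theta A\ge c\min\{\eta,\sqrt\Delta\}$. Lemma 5 supplies the other terms. ∎

*Proof of Theorem 4.* The upper bounds follow from Theorem 3 and the standard perturbation inequalities

$$\sup_j|\hat\lambda_j-\lambda_j|\le\|\hat G_{k_0,1}-G_V\|_{L^2},\qquad \min_\pm\|\hat\phi_j\pm\phi_j\|_{L^2}\le\frac{2\sqrt2}{d_j}\|\hat G_{k_0,1}-G_V\|_{L^2};$$

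see Holzmann and Wilk (2026, equations (10) and (12)).

For the lower bound, use the two models from the proof of Theorem 3, with leading eigenpairs $(\lambda_\pm,\phi_\pm)$. For small $c_0$ we have $|G_\pm-1/16|\le1/64$, so the first spectral gaps are at least $1/32$. As the kernels are positive, we may take $\phi_\pm\ge0$. The eigen-equation gives $\sup\phi_\pm\le\frac53\inf\phi_\pm$, and hence $3/5\le\phi_\pm\le5/3$. By the variational characterization of $\lambda_+$,

$$\lambda_+-\lambda_-\ge\langle\phi_-,(G_+-G_-)\phi_-\rangle=4\theta A\beta\,\langle\varphi_1,\phi_-\rangle\langle\varphi_2,\phi_-\rangle\ge c\theta A.$$

For $t\in[1/3,1/2]$ we have $G_\pm(t,\cdot)=1/16$. Integrating the eigen-equation over this interval gives

$$\lambda_\pm=\frac{\int_0^1\phi_\pm}{96\int_{1/3}^{1/2}\phi_\pm}.$$

Thus $\|\phi_+-\phi_-\|_{L^2}\ge c|\lambda_+-\lambda_-|\ge c\theta A$, while $\|\phi_++\phi_-\|_{L^2}\ge1$. The two models give the data the same law, and $\theta A\ge c\min\{\eta,\sqrt\Delta\}$, which proves the claim. ∎
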